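\documentclass{article}

\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\N}{{\mathbb N}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\title{Optimal and parameter-free rates of asymptotic regularity\\ for Halpern-type iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a metric rule for the parameters of the sequential averaging method which does not use the
contraction constant $\rho$ and yields $d(x_n,Tx_n)\le 8M/((1-\rho)n+2)$ in every $W$-hyperbolic space.
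No choice of parameters, adaptive or not, improves the constant $8/(1-\rho)$, and no sequence fixed in advance
gives linear rates for all $\rho$. For the Halpern iteration in Hilbert spaces, the rule coincides with the one of
He, Xu, Dong and Mei. We also obtain rates of optimal order for the Halpern-type proximal point algorithm with
arbitrary step sizes.
\end{abstract}

\section{Introduction}

A lemma of Sabach and Shtern \cite[Lemma~3]{SabSht17} on real sequences is the usual source of linear rates of
asymptotic regularity for Halpern-type iterations. Cheval and Leu\c{s}tean \cite{CheLeu23} applied it in
$W$-hyperbolic spaces to several such iterations. For the sequential averaging method (SAM), which combines a
nonexpansive mapping $T$ with a $\rho$-contraction, they proved in \cite[Proposition~3.3]{CheLeu23} that
\begin{equation}\label{old-bound}
d(x_n,Tx_n)\le \frac{2M(J+2)}{(1-\rho)(n+J)}, \qquad J=2\ceil{\frac1{1-\rho}},
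\end{equation}
where $M$ is an a priori bound on the distance from the iterates to a fixed point. The constant in
\eqref{old-bound} grows like $(1-\rho)^{-2}$. Moreover, the lemma prescribes the parameters in terms of $\rho$, so
one has to know $\rho$ in order to run the method.

The next lemma, proved in Section~\ref{sec:prelim}, keeps the recurrence of Sabach and Shtern but does not
prescribe $(a_n)$. It requires instead the condition \eqref{lem-bal}, which an algorithm can enforce without
knowing $\delta$ or $L$.

\begin{lemma}\label{lem:main}
Let $L>0$, $J\ge2$, $\delta\in(0,1]$ and $b_n=\frac{2}{\delta n+J}$. Let $(a_n)$, $(c_n)$, $(s_n)$ be sequences of
nonnegative reals such that $(a_n)$ is nonincreasing and $a_0\le b_0$. Assume that, for all $n\in\N$, we have
$c_n\le L$, $s_n\le La_n$ and
\begin{gather}
s_{n+1}\le(1-\delta a_{n+1})s_n+(a_n-a_{n+1})c_n, \label{lem-rec}\\
a_n\le b_n \quad\text{or}\quad a_nc_n\le s_n. \label{lem-bal}
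\end{gather}
Then $\max\{s_n,a_nc_n\}\le \dfrac{2L}{\delta n+J}$ for all $n\in\N$.
\end{lemma}

Geometrically, the balance $a_nc_n=s_n$ says that $x_{n+1}$ is equidistant from $x_n$ and $Tx_n$. Our main result
(Theorems~\ref{thm:SAM} and~\ref{thm:lower}) is that SAM, run with a rule of this kind, satisfies
\[
d(x_n,Tx_n)\le\frac{8M}{(1-\rho)n+2},
\]
while there is a single example in which \emph{every} choice of parameters gives
\[
d(x_n,Tx_n)\ge\frac{8M}{(1-\rho)n+7+24\ln\big(1+(1-\rho)n/4\big)}.
\]
The quotient of these bounds tends to $1$ as $(1-\rho)n\to\infty$. Thus one rule, which knows neither $\rho$ nor
$M$, attains the best possible constant for all $\rho$ at once. Adaptivity is necessary for this, since no fixed
sequence of parameters gives even the order $O(1/n)$ for all $\rho$.

For a constant anchor, the rule extends the adaptive Halpern iteration of He et al.\ \cite{HeXuDonMei} from Hilbert
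spaces to all $W$-hyperbolic spaces, as asked in \cite[Section~3.1]{CheLeu23}. Finally, the Halpern-type proximal
point algorithm is treated in \cite{CheLeu23} for one particular sequence of step sizes. Theorem~\ref{thm:happa}
gives a rate of optimal order for every sequence of step sizes.

\section{Preliminaries}\label{sec:prelim}

Let $(X,d)$ be a metric space with a mapping $W:X\times X\times[0,1]\to X$, and let $(1-t)x+ty$ stand for
$W(x,y,t)$. Following Kohlenbach \cite{Koh05}, $X$ is called $W$-hyperbolic if, for all $x,y,z,w\in X$ and
$t,t'\in[0,1]$,
$$
\begin{array}{ll}
\text{(W1)} & d(z,(1-t)x+ty)\le(1-t)d(z,x)+td(z,y),\\[1mm]
\text{(W2)} & d((1-t)x+ty,(1-t')x+t'y)=\abs{t-t'}d(x,y),\\[1mm]
\text{(W3)} & W(x,y,t)=W(y,x,1-t),\\[1mm]
\text{(W4)} & d((1-t)x+tz,(1-t)y+tw)\le(1-t)d(x,y)+td(z,w).
\end{array}
$$
Normed spaces, Busemann spaces and CAT(0) spaces belong to this class. By (W1) and the triangle inequality,
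$(1-t)x+ty$ is at distance $td(x,y)$ from $x$ and $(1-t)d(x,y)$ from $y$. Combining (W2) and (W4), we get
\begin{equation}\label{w-ineq}
d((1-t)x+tz,(1-t')y+t'w)\le(1-t)d(x,y)+td(z,w)+\abs{t-t'}d(y,w).
\end{equation}
In CAT(0) spaces we shall also use two standard inequalities (see \cite{Bac14}):
\begin{align}
d^2(z,(1-t)x+ty)&\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y),\label{CN}\\
d^2(x,z)+d^2(y,w)&\le d^2(x,w)+d^2(y,z)+2d(x,y)d(z,w).\label{quad}
\end{align}

For points $x,y,v$ of a $W$-hyperbolic space, consider
\[
h(t)=d((1-t)y+tv,x)-td(y,v),\qquad t\in[0,1].
\]
The zeros of $h$ correspond to the points of the segment from $y$ to $v$ that are equidistant from $x$ and $y$.
We define $\beta(x,y,v)$ to be the least zero of $h$, or $1$ if $h$ has no zero. By (W2), $h$ is continuous and
nonincreasing, and $h(0)\ge0$. Hence, with $\beta=\beta(x,y,v)$,
\begin{equation}\label{beta}
t\le\beta\ \Rightarrow\ h(t)\ge0,\qquad\quad
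\beta\le t<1\ \Rightarrow\ h(t)\le0,\qquad\quad
h(t)\le0\ \Rightarrow\ \beta\le t.
\end{equation}

A function $\Phi:\N\to\N$ is a rate of asymptotic regularity of $(x_n)$ if $d(x_n,x_{n+1})\le\frac1{k+1}$ whenever
$n\ge\Phi(k)$. Replacing $d(x_n,x_{n+1})$ by $d(x_n,Tx_n)$ or by $d(x_n,T_nx_n)$ defines rates of $T$-asymptotic
and of $(T_n)$-asymptotic regularity. Linear rates therefore correspond to bounds of order $1/n$. We write $\N^*$
for the positive integers.

\begin{proof}[Proof of Lemma~\ref{lem:main}]
Let $m_n=\max\{s_n,a_nc_n\}$. Then $m_n\le La_n$, so $m_n^2\le La_nm_n$. It is therefore enough to prove that
\begin{equation}\label{potential}
a_nm_n\le Lb_n^2.
\end{equation}
This is clear whenever $a_n\le b_n$, in particular for $n=0$. Assume that \eqref{potential} holds for $n$ and that
$a_{n+1}>b_{n+1}$. Then $1\ge a_n\ge a_{n+1}>0$, and $m_{n+1}=s_{n+1}$ by \eqref{lem-bal}. Put
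$t=1-\delta a_{n+1}/2$ and $r=a_{n+1}/a_n$. Using $s_n\le m_n$ and $c_n\le m_n/a_n$ in \eqref{lem-rec}, we get
$m_{n+1}\le(2t-r)m_n$. Since $r(2t-r)\le t^2$,
\[
a_{n+1}m_{n+1}\le r(2t-r)\,a_nm_n\le t^2Lb_n^2\le L\left(1-\frac{\delta b_{n+1}}2\right)^2b_n^2=Lb_{n+1}^2.
\qedhere
\]
\end{proof}

\section{Optimal linear rates of ($T$-)asymptotic regularity}

Unless we say otherwise, $C$ is a convex subset of a $W$-hyperbolic space $X$, the mapping $T:C\to C$ is
nonexpansive, and $p$ belongs to its fixed point set $\Fix(T)$. We always denote by $a_n$ the weight of the anchor;
this is $1-\alpha_n$ in the notation of \cite{CheLeu23}.

\subsection{Halpern iteration}

We begin with the iteration anchored at its starting point:
\begin{equation}\label{def-Halpern}
x_0\in C,\qquad x_{n+1}=(1-a_n)Tx_n+a_nx_0.
\end{equation}
In Hilbert spaces, $a_n=\frac1{n+2}$ gives Lieder's tight bound $2\|x_0-p\|/(n+1)$ on $\|x_n-Tx_n\|$ \cite{Lie21}.
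He et al.\ \cite{HeXuDonMei} refined it by taking
\begin{equation}\label{He}
a_n=\frac1{\varphi_{n+1}+1},\qquad
\varphi_{n+1}=\frac{2\langle x_n-Tx_n,x_0-x_n\rangle}{\|x_n-Tx_n\|^2}+1,
\end{equation}
and Pinto and Pischke \cite{PinPis24} extended their results to complete CAT(0) spaces. In normed spaces the best
parameters are different. They were found by Contreras and Cominetti \cite{ConCom23} and give a bound asymptotic to
$8\|x_0-p\|/n$. Bravo, Cominetti and Lee \cite[Theorem~5]{BraComLee26} gave an adaptive method with the same
guarantee, which is not the method \eqref{He}.

The observation behind this paper is that \eqref{He} has a purely metric meaning, namely
\begin{equation}\label{rule-Halpern}
a_n=\beta(x_n,Tx_n,x_0).
\end{equation}
The constants $8$ and $2$ below are the known ones just mentioned. What is new is that a single rule attains both.

\begin{lemma}\label{lem:Halpern}
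Let $(x_n)$ be given by \eqref{def-Halpern} and \eqref{rule-Halpern}, and put $c_n=d(x_0,Tx_n)$. For all $n\in\N$,
\[
a_{n+1}\le a_n\le\frac12\qquad\text{and}\qquad d(x_{n+1},x_n)=d(x_{n+1},Tx_n)=a_nc_n.
\]
\end{lemma}
\begin{proof}
The midpoint of $x_0$ and $Tx_0$ is equidistant from them, so $a_0\le\frac12$. Assume that $a_n\le\frac12$.
The two equalities then hold by the definition of $\beta$. Hence $d(Tx_{n+1},Tx_n)\le a_nc_n$ and
$c_{n+1}\ge(1-a_n)c_n$. By (W4),
\[
d((1-a_n)Tx_{n+1}+a_nx_0,x_{n+1})\le(1-a_n)a_nc_n\le a_nc_{n+1},
\]
so $a_{n+1}\le a_n$ by \eqref{beta}.
\end{proof}

\begin{proposition}\label{prop:Halpern}
Let $(x_n)$ be given by \eqref{def-Halpern} and \eqref{rule-Halpern}, and let $M>0$ satisfy $M\ge d(x_0,p)$.
The following hold for all $n\in\N$.
\begin{enumerate}
\item $d(x_{n+1},x_n)\le\dfrac{4M}{n+4}$ and $d(x_n,Tx_n)\le\dfrac{8M}{n+4}$.
\item If $X$ is a CAT(0) space, then $a_n\le\dfrac1{n+2}$ and $d(x_{n+1},Tx_{n+1})\le2Ma_n$.
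\item If $X$ is a Hilbert space and $x_n\ne Tx_n$, then $a_n$ is given by \eqref{He}.
\end{enumerate}
\end{proposition}
\begin{proof}
\begin{enumerate}
\item By (W1) and induction, $d(x_n,p)\le M$, so $c_n\le2M$. By \eqref{w-ineq}, $s_n=d(x_{n+1},x_n)$ satisfies
\eqref{lem-rec} with $\delta=1$. In view of Lemma~\ref{lem:Halpern}, we may apply Lemma~\ref{lem:main} with $L=2M$
and $J=4$, and we have $d(x_n,Tx_n)\le2s_n$.
\item Write $a=a_n$, $r=d(x_{n+1},Tx_{n+1})$ and
$\Delta=c_{n+1}^2-d^2(x_0,x_{n+1})=c_{n+1}^2-(1-a)^2c_n^2$. By \eqref{CN} and Lemma~\ref{lem:Halpern},
\[
r^2\le(1-a)a^2c_n^2+ac_{n+1}^2-a(1-a)c_n^2=a\Delta.
\]
Applying \eqref{quad} to $x_0,p,Tx_{n+1},x_{n+1}$ and using $d(p,Tx_{n+1})\le d(p,x_{n+1})$, we get
$\Delta\le2Mr$. Thus $r\le2Ma$. Next, for $t=\frac a{1+a}$, \eqref{CN} gives
\[
d^2(x_{n+1},(1-t)Tx_{n+1}+tx_0)-t^2c_{n+1}^2\le(1-t)r^2-t\Delta=\frac{r^2-a\Delta}{1+a}\le0.
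\]
By \eqref{beta}, $a_{n+1}\le\frac{a_n}{1+a_n}$. As $a_0\le\frac12$, it follows that $a_n\le\frac1{n+2}$.
\item For $z=(1-t)Tx_n+tx_0$, expanding the squares gives
\[
\|z-x_n\|^2-\|z-Tx_n\|^2=\|x_n-Tx_n\|^2\big(1-t(\varphi_{n+1}+1)\big).
\]
By Lemma~\ref{lem:Halpern}, the left side vanishes for $t=a_n$.\qedhere
\end{enumerate}
\end{proof}

\subsection{Sequential averaging method}

Let $f:C\to C$ be $\rho$-Lipschitz with $\rho\in[0,1)$. The iteration SAM, studied by Xu \cite{Xu04} and by
Sabach and Shtern \cite{SabSht17}, is
\begin{equation}\label{def-SAM}
x_0\in C,\qquad x_{n+1}=(1-a_n)Tx_n+a_nf(x_n).
\end{equation}
An estimate with the same quadratic dependence on $1/(1-\rho)$ as \eqref{old-bound} is proved for CAT(0) spaces in
\cite[Theorem~4.11]{FogCol25}. Further rates for viscosity iterations can be found in
\cite{Che26,DumLeu26,FirLeu25}. As far as we know, all previous linear rates for SAM use parameters prescribed in
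terms of $\rho$.

We fix $M>0$ with $M\ge\max\left\{d(x_0,p),\frac{d(p,f(p))}{1-\rho}\right\}$, as in \eqref{old-bound}, and put
\[
\delta=1-\rho,\qquad s_n=d(x_{n+1},x_n),\qquad c_n=d(f(x_n),Tx_n).
\]
Since the anchor now moves, the argument of Lemma~\ref{lem:Halpern} is not available, and we impose monotonicity
directly. Let $\mu\in[0,1]$, $a_{-1}=1$, and
\begin{equation}\label{rule-SAM}
a_n=\min\left\{a_{n-1},\max\left\{\beta_n,\frac{\mu}{n+2}\right\}\right\},
\qquad \beta_n=\beta(x_n,Tx_n,f(x_n)).
\end{equation}
The value of $\mu$ has no effect on the rates. With $\mu=0$ and $f\equiv x_0$ we recover \eqref{rule-Halpern}, while
any $\mu>0$, say $\mu=1$, ensures convergence to the usual limit of SAM (Proposition~\ref{prop:strong}).

\begin{lemma}\label{lem:SAM}
Let $(x_n)$ be given by \eqref{def-SAM} and \eqref{rule-SAM}. The following hold for all $n\in\N$.
\begin{enumerate}
\item\label{SAM-1} The points $x_n$, $Tx_n$, $f(x_n)$ are within distance $M$ of $p$. In particular,
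$s_n,c_n\le2M$.
\item\label{SAM-2} The recurrence \eqref{lem-rec} is satisfied, and $d(x_n,Tx_n)\le s_n+a_nc_n$.
\item\label{SAM-3} If $a_n>\frac\mu{n+2}$, then $s_n\ge a_nc_n$. If $a_n<a_{n-1}$, then $s_n\le a_nc_n$.
\item\label{SAM-4} $s_n\le2Ma_n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The first two items are essentially \cite[Lemma~3.2]{CheLeu23}; we include the short arguments.
\begin{enumerate}
\item If $d(x_n,p)\le M$, then $d(Tx_n,p)\le M$ and $d(f(x_n),p)\le\rho M+\delta M=M$. By (W1),
$d(x_{n+1},p)\le M$.
\item By \eqref{w-ineq}, $s_{n+1}\le(1-a_{n+1})s_n+a_{n+1}\rho s_n+(a_n-a_{n+1})c_n$. The second assertion holds
because $d(x_{n+1},Tx_n)=a_nc_n$.
\item The function $h$ that defines $\beta_n$ satisfies $h(a_n)=s_n-a_nc_n$. In the first case $a_n\le\beta_n$, and
in the second $\beta_n\le a_n<1$. Now use \eqref{beta}.
\item We argue by induction. If $a_n<a_{n-1}$, use items \ref{SAM-3} and \ref{SAM-1}. If $a_0=a_{-1}=1$, then
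$s_0\le2M=2Ma_0$. If $n\ge1$ and $a_n=a_{n-1}$, then \eqref{lem-rec} gives $s_n\le s_{n-1}\le2Ma_n$.\qedhere
\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:SAM}
Let $(x_n)$ be given by \eqref{def-SAM} and \eqref{rule-SAM}. Then, for all $n\in\N$,
\begin{equation}\label{SAM-bounds}
d(x_{n+1},x_n)\le\frac{4M}{(1-\rho)n+2},\qquad d(x_n,Tx_n)\le\frac{8M}{(1-\rho)n+2}.
\end{equation}
\end{theorem}
\begin{proof}
Take $L=2M$ and $J=2$ in Lemma~\ref{lem:main}. Then $a_0\le1=b_0$ and $\frac\mu{n+2}\le b_n$, so \eqref{lem-bal}
follows from item~\ref{SAM-3} of Lemma~\ref{lem:SAM}. The remaining hypotheses are items \ref{SAM-1}, \ref{SAM-2}
and \ref{SAM-4}. Therefore
\begin{equation}\label{SAM-max}
\max\{s_n,a_nc_n\}\le\frac{4M}{\delta n+2},
\end{equation}
and we conclude by $d(x_n,Tx_n)\le s_n+a_nc_n$.
\end{proof}

For $M\in\N^*$, the corresponding rates of asymptotic and $T$-asymptotic regularity are
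\begin{equation}\label{SAM-rates}
\Phi(k)=\ceil{\frac{4M(k+1)-2}{1-\rho}},\qquad \Phi^*(k)=\ceil{\frac{8M(k+1)-2}{1-\rho}}.
\end{equation}
If $\rho$ is known, \eqref{SAM-bounds} can also be reached with the prescribed parameters $a_n=\frac2{\delta n+2}$,
for which \eqref{lem-rec} gives $s_n\le2Ma_n$ by a routine induction. Theorem~\ref{thm:SAM} says that nothing is
lost when $\rho$ is unknown.

Computing $\beta_n$ means solving a monotone equation in one variable, with no further evaluation of $T$ or $f$.
Even this can be avoided.

\begin{corollary}
Let $e_n=d(f(x_{n+1}),f(x_n))$. The bounds \eqref{SAM-bounds} remain true if in \eqref{rule-SAM} one uses
\[
\beta_0=1,\qquad \beta_{n+1}=\frac{s_n+a_nc_n}{s_n-e_n+c_n+c_{n+1}}\qquad(\text{with } 0/0=0).
\]
\end{corollary}
\begin{proof}
As $e_n\le\rho s_n$, the denominator is nonnegative, and it vanishes only if the numerator does. Let
$\ell_n(t)=(1-t)s_n+te_n+(a_n-t)c_n$, $\hat s_0=s_0$ and $\hat s_{n+1}=\ell_n(a_{n+1})$. By \eqref{w-ineq},
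$s_n\le\hat s_n$ for all $n$, and hence $(\hat s_n)$ satisfies \eqref{lem-rec}. The function
$\ell_n(t)-tc_{n+1}$ is nonincreasing and vanishes at $\beta_{n+1}$. So item~\ref{SAM-3} of Lemma~\ref{lem:SAM}
holds for $\hat s_n$ when $n\ge1$, and item~\ref{SAM-4} follows as before. Since $a_0=1=b_0$,
Lemma~\ref{lem:main} applies to $(\hat s_n)$.
\end{proof}

The purpose of $f$ is to select a particular fixed point of $T$, and the rule preserves this feature. Let $C$ be
closed and let $X$ be a uniformly smooth Banach space or a complete CAT(0) space. Let $P:C\to\Fix(T)$ be the sunny
nonexpansive retraction or the metric projection, respectively, and let $q$ be the unique fixed point of
$P\circ f$. It is known that \eqref{def-SAM} converges strongly to $q$, from any starting point, if
\begin{equation}\label{Wittmann}
a_n\in(0,1),\qquad a_n\to0,\qquad\sum_na_n=\infty,\qquad\sum_n\abs{a_{n+1}-a_n}<\infty.
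\end{equation}
This is due to Xu \cite{Xu04} in the first case and to Wangkeeree and Preechasilp \cite{WanPre13} in the second.

\begin{proposition}\label{prop:strong}
In this setting, let $(x_n)$ be given by \eqref{def-SAM} and \eqref{rule-SAM} with $\mu>0$. Then $x_n\to q$ and
\[
\limsup_{n\to\infty}\,n\,d(x_n,Tx_n)\le\frac{4\,d(q,f(q))}{1-\rho}.
\]
In the CAT(0) case, the right side is at most $4M/\sqrt{1-\rho^2}$.
\end{proposition}
\begin{proof}
The sequence $(a_n)$ is nonincreasing and, by induction, $a_n\ge\frac\mu{n+2}$. If $a_n\to0$, then
\eqref{Wittmann} holds from some index on, so $x_n\to q$. Otherwise, $c_n\to0$ by \eqref{SAM-max}, hence
$d(x_n,f(x_n))\to0$. Then $(x_n)$ converges to the fixed point of $f$. By \eqref{SAM-bounds} this point lies in
$\Fix(T)$, so it equals $q$.

It follows that $c_n\to c:=d(q,f(q))$. Let $L>c$ and $\kappa_n=s_n/a_n$. For $n\ge1$, Lemma~\ref{lem:SAM} gives
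$\kappa_n\le c_n$ if $a_n<a_{n-1}$, and $\kappa_n\le(1-\delta a_n)\kappa_{n-1}$ otherwise. Thus
$\kappa_n\le\max\{L,(1-\delta a_n)\kappa_{n-1}\}$ for large $n$. Since $\sum_na_n=\infty$, there is $N$ such that
$c_n\le L$ and $\kappa_n\le L$ for all $n\ge N$. Lemma~\ref{lem:main}, applied with $J=2$ to the sequences
shifted by $N$, gives $d(x_{N+n},Tx_{N+n})\le\frac{4L}{\delta n+2}$. Letting $L$ decrease to $c$ proves the
estimate.

In the CAT(0) case, $q$ is the projection of $f(q)$ onto the closed convex set $\Fix(T)$. Hence (see \cite{Bac14}),
with $t=d(q,p)$,
\[
c^2\le d^2(f(q),p)-t^2\le(\rho t+\delta M)^2-t^2\le\frac{\delta^2M^2}{1-\rho^2},
\]
where the last step maximizes over $t$.
\end{proof}

\subsection{Lower bounds for the sequential averaging method}

The idea of attaining recursive estimates by a mapping on a space with the supremum norm comes from the work on
Mann iterations in \cite{BraChaCom22,BraCom18}; see also \cite{BraComLee26,ConCom23}, where the best prescribed
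parameters are determined for a constant anchor. There, the mapping is built after the parameters have been chosen.
To cover adaptive rules, we construct one example that is extremal for all parameter sequences simultaneously.

Let $I$ be the set of finite words over the alphabet $[-1,1]^2$. We denote the empty word by $o$, and the word $w$
followed by the letter $(\xi,\eta)$ by $w(\xi,\eta)$. Let $X=C=\ell^\infty(I)$. For $y\in X$, $w\in I$ and
$\xi\in[-1,1]$, put
\[
G(y,w,\xi)=\max\big\{-\|y\|,\ \min\{\|y\|,\,1-\abs{y(w)-\xi}\}\big\}.
\]
This function is $1$-Lipschitz in $y$ and bounded in absolute value by $\|y\|$. If $\|y\|=1$, it equals
$1-\abs{y(w)-\xi}$. Define $T,f_\rho:X\to X$ by
\begin{align*}
(Ty)(o)&=\|y\|, & (Ty)(w(\xi,\eta))&=G(y,w,\xi),\\
f_\rho(y)(o)&=1-\rho+\rho\|y\|, & f_\rho(y)(w(\xi,\eta))&=-(1-\rho)-\rho\,G(y,w,\eta),
\end{align*}
and let $x_0$ be the constant function $1$. Then $T$ is nonexpansive, $T0=0$, $f_\rho$ is $\rho$-Lipschitz, and
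$\|f_\rho(0)\|=1-\rho$. So we can take $p=0$ and $M=1$. Any other value of $M$ is obtained by rescaling the norm.

Given any sequence $(a_n)$ in $[0,1]$, let $(x_n)$ be the iteration \eqref{def-SAM} for these data. Define
$\sigma_0=1$ and
\begin{equation}\label{def-sigma}
\sigma_{n+1}=\abs{a_n-a_{n+1}}(1-\sigma_n)+\big(1-\delta\min\{a_n,a_{n+1}\}\big)\sigma_n.
\end{equation}
By induction, $\sigma_n\in[0,1]$.

\begin{lemma}\label{lem:example}
For all $n\in\N$,
\[
\|x_{n+1}-x_n\|\ge2\sigma_n\qquad\text{and}\qquad\|x_{n+1}-Tx_{n+1}\|\ge2\max\{a_n,\sigma_n\}.
\]
\end{lemma}
\begin{proof}
By induction, $x_n(o)=\|x_n\|=1$ for all $n$. We show that for every $n$ there is a word $w$ with
$\abs{x_{n+1}(w)-x_n(w)}=2\sigma_n$. For $n=0$, take the one-letter word $w=(-1,1)$. Then
$(Tx_0)(w)=f_\rho(x_0)(w)=-1$, so $x_1(w)=-1$, whereas $x_0(w)=1$.

Suppose that $w$ works for $n$. Write $\{n,n+1\}=\{i,j\}$ with $a_i\le a_j$, and let $w'=w(\xi,\eta)$, where
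$\xi=x_i(w)$ and $\eta=x_j(w)$. As $\abs{\xi-\eta}=2\sigma_n$,
\[
(Tx_i)(w')=1,\quad (Tx_j)(w')=1-2\sigma_n,\quad f_\rho(x_i)(w')=-1+2\rho\sigma_n,\quad f_\rho(x_j)(w')=-1.
\]
Consequently,
\[
x_{i+1}(w')-x_{j+1}(w')=2(a_j-a_i)+2(1-a_j+\rho a_i)\sigma_n=2\sigma_{n+1}.
\]
This proves the first inequality. For the second, note that $x_{n+1}$ does not depend on $a_{n+1}$, so we may
assume that $a_{n+1}=0$. Then $x_{n+2}=Tx_{n+1}$ and
$\sigma_{n+1}=a_n(1-\sigma_n)+\sigma_n\ge\max\{a_n,\sigma_n\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $T$, $f_\rho$, $x_0$ be as above and let $(a_n)$ be any sequence in $[0,1]$.
\begin{enumerate}
\item For every $\rho\in[0,1)$ and every $N\in\N$,
\[
\|x_N-Tx_N\|\ge\frac{8}{(1-\rho)N+7+24\ln\big(1+(1-\rho)N/4\big)}.
\]
\item Assume that $\|x_n-Tx_n\|=O(1/n)$ for some value of $\rho$. Then for every $\varepsilon\in(0,1)$ there is a
value of $\rho$ for which the same sequence $(a_n)$ gives $\|x_n-Tx_n\|\ge2n^{-\varepsilon}$ for all $n\ge1$.
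\end{enumerate}
\end{theorem}
\begin{proof}
\begin{enumerate}
\item As $x_N$ does not depend on $a_N$, we assume that $a_N=0$. Let
\[
Q_n=\frac{a_n+\sigma_n}{1+a_n}=1-\frac{1-\sigma_n}{1+a_n}.
\]
Then $Q_0=1$ and, by Lemma~\ref{lem:example}, $\|x_N-Tx_N\|=\|x_N-x_{N+1}\|\ge2Q_N$.

Fix $n$ and write $a=a_n$, $a'=a_{n+1}$, $\sigma=\sigma_n$, $m=\min\{a,a'\}$. We have
$(1-\abs{a-a'})(1+a)\le1+a'$ and $\frac m{1+a'}\le\frac m{1+m}\le\frac a{1+a}$. By \eqref{def-sigma},
\[
1-Q_{n+1}=\frac{(1-\abs{a-a'})(1-\sigma)+\delta m\sigma}{1+a'}\le\frac{1-\sigma+\delta a\sigma}{1+a}.
\]
Using $\delta\le1$ and $1-a\le\frac1{1+a}$, we deduce that
\[
Q_{n+1}\ge Q_n-\frac{\delta a\sigma}{1+a}\ge\frac{1-(1-a)(1-\sigma)}{1+a}\ge\frac{Q_n}{1+a}.
\]
In particular, all $Q_n$ are positive, and $U_n=1/Q_n$ satisfies
\[
U_{n+1}-U_n=\frac{Q_n-Q_{n+1}}{Q_nQ_{n+1}}\le\frac{\delta a\sigma}{Q_n^2}
=\delta(1+a)^2\frac{a\sigma}{(a+\sigma)^2}\le\frac\delta4(1+3a).
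\]
Since $a\le1$ and $a\le2Q_n$, this gives
\begin{equation}\label{U-step}
U_{n+1}-U_n\le\frac\delta4\min\left\{4,\ 1+\frac6{U_n}\right\}.
\end{equation}
Let $l$ be the largest index in $\{0,\dots,N\}$ with $U_l\le1+\delta l/4$; it exists because $U_0=1$. If $l<N$,
then \eqref{U-step} and the maximality of $l$ yield
\[
U_N\le1+\frac{\delta l}4+\delta+\sum_{n=l+1}^{N-1}\frac\delta4\left(1+\frac6{1+\delta n/4}\right)
\le\frac{\delta N+7}4+6\ln\left(1+\frac{\delta N}4\right).
\]
The final bound obviously holds for $l=N$ as well. It remains to use $\|x_N-Tx_N\|\ge2/U_N$.

\item By Lemma~\ref{lem:example}, the assumption gives $K\ge1$ such that $a_n\le\frac K{n+1}$ for all $n$. Take
$\rho=1-\varepsilon/K$. By \eqref{def-sigma} and Bernoulli's inequality,
\[
\sigma_{n+1}\ge(1-\delta a_{n+1})\sigma_n\ge\left(1-\frac\varepsilon{n+2}\right)\sigma_n
\ge\left(\frac{n+1}{n+2}\right)^{\varepsilon}\sigma_n.
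\]
Hence $\sigma_n\ge(n+1)^{-\varepsilon}$, and we apply Lemma~\ref{lem:example} again.\qedhere
\end{enumerate}
\end{proof}

Any selection rule, even one with complete knowledge of $T$ and $f_\rho$, produces some sequence $(a_n)$ on this
example, so the first item applies to it. Thus the leading coefficient $8M/(1-\rho)$ of $\Phi^*$ in
\eqref{SAM-rates} is optimal for SAM, for every $\rho$. We make no such claim for iterations that are not of the
form \eqref{def-SAM}. The second item shows that no fixed sequence can replace the rule in Theorem~\ref{thm:SAM}.

\subsection{Alternative iterative method}

With $f$ and $M$ as for SAM, consider the iteration from \cite{ColLeuLopMar11}:
\begin{equation}\label{def-aim}
x_0\in C,\qquad x_{n+1}=T\big((1-a_n)x_n+a_nf(x_n)\big).
\end{equation}
The bound \eqref{old-bound} is obtained for it in \cite[Section~3.3]{CheLeu23}. For constant $f$, Leu\c{s}tean and
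Nicolae \cite{LeuNic17} reduced \eqref{def-aim} to the Halpern iteration. The same substitution reduces the general
case to SAM.

\begin{corollary}
Let $(y_n)$ be SAM for $T$ and $f\circ T$, started at $x_0$, with parameters $(a'_n)$ chosen by \eqref{rule-SAM}.
Take $a_0=0$ and $a_{n+1}=a'_n$ in \eqref{def-aim}. Then, for all $n\in\N$,
\[
d(x_{n+2},x_{n+1})\le\frac{4M}{(1-\rho)n+2},\qquad d(x_{n+1},Tx_{n+1})\le\frac{8M}{(1-\rho)n+2}.
\]
\end{corollary}
\begin{proof}
The mapping $f\circ T$ is $\rho$-Lipschitz and agrees with $f$ at $p$, so Theorem~\ref{thm:SAM} applies to $(y_n)$
with the same $M$. By induction, $x_{n+1}=Ty_n$. Now use that $T$ is nonexpansive.
\end{proof}

\subsection{Halpern-type abstract proximal point algorithm}

Let $T_n:C\to C$ be nonexpansive mappings with a common fixed point $p$, and let $(\gamma_n)$ be positive reals.
Following Sipo\c{s} \cite{Sip22}, we consider
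\begin{equation}\label{def-happa}
x_0,u\in C,\qquad y_n=T_nx_n,\qquad x_{n+1}=(1-a_n)y_n+a_nu.
\end{equation}
Let $M>0$ satisfy $M\ge\max\{d(x_0,p),d(u,p)\}$. By (W1) and induction, $u$ and all $x_n$, $y_n$ are within distance
$M$ of $p$, so their mutual distances are at most $2M$.

In \cite[Proposition~3.9]{CheLeu23}, the bound $d(x_n,T_nx_n)\le\frac{10M}{n+2}$ is proved for
$\gamma_n=\frac{n+2}{n+1}$. That argument treats the change from $T_n$ to $T_{n+1}$ as an error, and relies on
$\abs{1-\gamma_{n+1}/\gamma_n}=O(n^{-2})$. We remove all restrictions on $(\gamma_n)$ by fitting $a_n$ to the step
sizes and following $(y_n)$ rather than $(x_n)$.

We need two structural assumptions. The first is the resolvent identity: for all $y\in C$,
\begin{equation}\label{res-id}
T_ny=T_m\left(\left(1-\frac{\gamma_m}{\gamma_n}\right)T_ny+\frac{\gamma_m}{\gamma_n}y\right)
\quad\text{whenever }\gamma_m\le\gamma_n.
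\end{equation}
The second is that, for all $x,y\in X$ and $\theta,t\in[0,1]$,
\begin{equation}\label{consistent}
(1-\theta)x+\theta\big((1-t)x+ty\big)=(1-\theta t)x+\theta ty,
\end{equation}
which is true in normed spaces and in Busemann spaces, hence in CAT(0) spaces. These assumptions are stronger than
the abstract condition (C1) used in \cite{CheLeu23}, but they hold in both applications given there.

\begin{lemma}\label{lem:res}
Let $m,n\in\N$, $x\in C$ and $a\in[0,1]$. Put $y=T_nx$, $\theta=\gamma_m/\gamma_n$ and $z(t)=(1-t)y+tu$. Then
\begin{align}
d(T_mz(a),y)&\le\theta\,d(z(a/\theta),x) &&\text{if }a\le\theta,\label{res-1}\\
d(T_mz(a),y)&\le\theta\,d(x,u)+(a-\theta)d(y,u) &&\text{if }a\ge\theta.\label{res-2}
\end{align}
\end{lemma}
\begin{proof}
Let $y'=T_mz(a)$. Suppose first that $\theta\le1$. By \eqref{res-id}, $y=T_mv$ with $v=(1-\theta)y+\theta x$, so
$d(y',y)\le d(z(a),v)$. If $a\ge\theta$, then \eqref{w-ineq} gives \eqref{res-2}. If $a\le\theta$, then
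$z(a)=(1-\theta)y+\theta z(a/\theta)$ by \eqref{consistent}, and (W4) gives \eqref{res-1}.

Suppose now that $\theta>1$, so that $a<\theta$. By \eqref{res-id}, $y'=T_nv$ with
$v=(1-\frac1\theta)y'+\frac1\theta z(a)$. By \eqref{consistent},
$z(a/\theta)=(1-\frac1\theta)y+\frac1\theta z(a)$. Hence, by (W4),
\[
d(y',y)\le d(v,x)\le\left(1-\frac1\theta\right)d(y',y)+d(z(a/\theta),x),
\]
and \eqref{res-1} follows by rearranging.
\end{proof}

\begin{theorem}\label{thm:happa}
Assume \eqref{res-id} and \eqref{consistent}, with $(\gamma_n)$ arbitrary. Let
\[
\Gamma_n=\gamma_0+\sum_{k=0}^n\gamma_k,\qquad a_n=\min\left\{1,\frac{2\gamma_{n+1}}{\Gamma_n}\right\}.
\]
Then, for all $m,n\in\N$,
\[
d(y_{n+1},y_n)\le2Ma_n,\qquad d(x_n,T_nx_n)\le\frac{8M\gamma_n}{\Gamma_n},\qquad
d(y_n,T_my_n)\le\frac{8M\gamma_m}{\Gamma_n}.
\]
\end{theorem}
\begin{proof}
We prove the first inequality by induction, using Lemma~\ref{lem:res} with $m=n+1$, $x=x_n$ and $a=a_n$. There is
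nothing to show if $a_n=1$. Otherwise, $t:=a_n/\theta=2\gamma_n/\Gamma_n$. If $t\ge1$, which includes the case
$n=0$, then \eqref{res-2} gives the claim.

Let $t<1$. Then $n\ge1$ and $t\le a_{n-1}\le2\gamma_n/\Gamma_{n-1}$. As $2-t=2\Gamma_{n-1}/\Gamma_n$, we have
$(2-t)a_{n-1}\le2t$. By \eqref{w-ineq} and the induction hypothesis,
\[
d(z(t),x_n)\le(1-t)d(y_n,y_{n-1})+(a_{n-1}-t)d(y_{n-1},u)\le2M\big((2-t)a_{n-1}-t\big)\le2Mt.
\]
Now \eqref{res-1} gives $d(y_{n+1},y_n)\le2M\theta t=2Ma_n$.

The second inequality is trivial for $n=0$. For $n\ge1$ and $a=a_{n-1}\le2\gamma_n/\Gamma_{n-1}$, (W1) gives
\[
d(x_n,y_n)\le(1-a)d(y_{n-1},y_n)+a\,d(u,y_n)\le2Ma(2-a)\le\frac{8Ma}{2+a}\le\frac{8M\gamma_n}{\Gamma_n}.
\]
The third follows from the second and \eqref{res-1} with $a=0$.
\end{proof}

If $(\gamma_n)$ is nonincreasing, as it is in \cite{CheLeu23}, then $\Gamma_n\ge(n+2)\gamma_n$ and
$d(x_n,T_nx_n)\le\frac{8M}{n+2}$. The constant $8$ cannot be lowered in this abstract setting: take $\gamma_n=1$,
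$T_n=T$, and use Theorem~\ref{thm:lower} with $\rho=0$. We also get linear rates when the step sizes oscillate
arbitrarily between two positive bounds.

\begin{corollary}
In Theorem~\ref{thm:happa}, let $M,K\in\N^*$ and assume that $\gamma_m\le K\gamma_n$ for all $m,n\in\N$. Then
\[
\Phi(k)=12MK(k+1)-2,\qquad\Phi^*(k)=8MK(k+1)-2,\qquad\tilde\Phi(k)=24MK(k+1)-2
\]
are, respectively, rates of asymptotic, $(T_n)$-asymptotic and $T_m$-asymptotic regularity of $(x_n)$, the last one
for every $m\in\N$.
\end{corollary}
\begin{proof}
We have $\gamma_m/\Gamma_n\le K/(n+2)$ for all $m,n$. Combine Theorem~\ref{thm:happa} with the inequalities
$d(x_{n+1},x_n)\le2Ma_n+d(x_n,y_n)$ and $d(x_n,T_mx_n)\le2d(x_n,y_n)+d(y_n,T_my_n)$.
\end{proof}

\subsection{Zeros of accretive operators and minimizers of convex functions}

Let $A$ be an $m$-accretive operator with a zero $p$ in an arbitrary Banach space. This includes maximally monotone
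operators in Hilbert spaces. The resolvents $T_n=(\operatorname{Id}+\gamma_nA)^{-1}$ are nonexpansive and fix $p$.
They satisfy \eqref{res-id}, because $(y-T_ny)/\gamma_n\in A(T_ny)$. By Theorem~\ref{thm:happa}, the Halpern-type
proximal point algorithm with arbitrary step sizes satisfies
\[
\inf\{\|v\| \mid v\in Ay_n\}\le\frac{\|x_n-y_n\|}{\gamma_n}\le\frac{8M}{\gamma_0+\dots+\gamma_n}.
\]

Next, let $g$ be a proper convex lower semicontinuous function with a minimizer $p$ on a complete CAT(0) space. Its
resolvents
\[
T_nx=\operatorname*{argmin}_{y\in X}\left(g(y)+\frac1{2\gamma_n}d^2(x,y)\right)
\]
are nonexpansive, fix $p$ and satisfy \eqref{res-id} (see \cite{Bac14}). So Theorem~\ref{thm:happa} and its
corollary apply here too.

In both settings, the bound $8M\gamma_n/\Gamma_n$ is optimal up to the factor $8$, for every $(\gamma_n)$ and every
$n$. Indeed, take $X=\R$, $x_0=u=M$, $g(y)=c\abs y$ with $c=M/\Gamma_n$, and $A=\partial g$. Then
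$T_ky=y-c\gamma_k$ for $y\ge c\gamma_k$. Whatever the parameters $(a_k)$ are, induction gives
$x_k\ge M-c\sum_{j<k}\gamma_j\ge c\gamma_k$ for all $k\le n$. Therefore $\abs{x_n-T_nx_n}=M\gamma_n/\Gamma_n$.

\begin{thebibliography}{99}

\bibitem{Bac14} M. Ba\v{c}\'ak, \emph{Convex analysis and optimization in Hadamard spaces}, De Gruyter, 2014.

\bibitem{BraChaCom22} M. Bravo, T. Champion, R. Cominetti, Universal bounds for fixed point iterations via optimal
transport metrics, Appl. Set-Valued Anal. Optim. 4 (2022), 293--310.

\bibitem{BraCom18} M. Bravo, R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, Israel J. Math.
227 (2018), 163--188.

\bibitem{BraComLee26} M. Bravo, R. Cominetti, J. Lee, Minimax-optimal Halpern iterations for Lipschitz maps,
arXiv:2601.15996.

\bibitem{Che26} Z. Chen, A unifying view of anchoring via operator-side Tikhonov regularization, arXiv:2605.30905.

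\bibitem{CheLeu23} H. Cheval, L. Leu\c{s}tean, Linear rates of asymptotic regularity for Halpern-type iterations,
arXiv:2303.05406.

\bibitem{ColLeuLopMar11} V. Colao, L. Leu\c{s}tean, G. L\'opez, V. Mart\'{\i}n-M\'arquez, Alternative iterative
methods for nonexpansive mappings, rates of convergence and applications, J. Convex Anal. 18 (2011), 465--487.

\bibitem{ConCom23} J.P. Contreras, R. Cominetti, Optimal error bounds for non-expansive fixed-point iterations in
normed spaces, Math. Program. 199 (2023), 343--374.

\bibitem{DumLeu26} N. Dumitru, L. Leu\c{s}tean, Quantitative asymptotic regularity and $T$-asymptotic regularity for
the inexact generalized Halpern iteration, arXiv:2603.17105.

\bibitem{FirLeu25} P. Firmino, L. Leu\c{s}tean, Quantitative results on a generalized viscosity approximation method,
arXiv:2512.09968.

\bibitem{FogCol25} K.R. Foglia, V. Colao, On the rate of asymptotic regularity of iterative methods for nonexpansive
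mappings in CAT(0) spaces and hyperbolic optimization, arXiv:2510.25363.

\bibitem{HeXuDonMei} S. He, H.-K. Xu, Q.-L. Dong, N. Mei, Convergence analysis of the Halpern iteration with adaptive
anchoring parameters, arXiv:2505.10807.

\bibitem{Koh05} U. Kohlenbach, Some logical metatheorems with applications in functional analysis, Trans. Amer. Math.
Soc. 357 (2005), 89--128.

\bibitem{LeuNic17} L. Leu\c{s}tean, A. Nicolae, A note on an alternative iterative method for nonexpansive mappings,
J. Convex Anal. 24 (2017), 501--503.

\bibitem{Lie21} F. Lieder, On the convergence rate of the Halpern-iteration, Optim. Lett. 15 (2021), 405--418.

\bibitem{PinPis24} P. Pinto, N. Pischke, On the Halpern method with adaptive anchoring parameters, Oberwolfach
Preprints 2024-11.

\bibitem{SabSht17} S. Sabach, S. Shtern, A first order method for solving convex bilevel optimization problems,
SIAM J. Optim. 27 (2017), 640--660.

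\bibitem{Sip22} A. Sipo\c{s}, Abstract strongly convergent variants of the proximal point algorithm, Comput. Optim.
Appl. 83 (2022), 349--380.

\bibitem{WanPre13} R. Wangkeeree, P. Preechasilp, Viscosity approximation methods for nonexpansive mappings in CAT(0)
spaces, J. Inequal. Appl. 2013, Article 93.

\bibitem{Xu04} H.-K. Xu, Viscosity approximation methods for nonexpansive mappings, J. Math. Anal. Appl. 298 (2004),
279--291.

\end{thebibliography}

\end{document}
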